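# Nearly Optimal Coresets for Weighted and Linear Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the size of coresets for the $k$-line median and the $k$-line mean in fixed dimension, up to a factor polylogarithmic in $1/\varepsilon$ alone. For constants $k,d\ge2$, $D=\max\{d,3\}$ and $n\ge\varepsilon^{-3}$ points, the two sizes are

$$\frac{\log n}{\varepsilon}+\varepsilon^{-\frac{2D}{D+3}}\qquad\text{and}\qquad \frac{\log n}{\varepsilon}+\varepsilon^{-\frac{2D}{D+3}}(\log n)^{\frac{3}{D+3}},$$

and the polylogarithmic factor affects only the second terms. The coresets are positively weighted subsets of the input. They also serve point facilities, a single flat and regression distances, and for fixed $\varepsilon$ they are computed in expected linear time. This improves the main theorem of Feldman, Fiat and Sharir, and the later bound $O(\varepsilon^{-2}\log n\log\log n)$ given by sensitivity sampling. We also obtain optimal coresets for weighted facilities on a line, and a bound that does not depend on $d$.

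## 1 Introduction

A coreset replaces a large point set by a small weighted subset on which every candidate solution has nearly its original cost. Since all candidates are preserved, one coreset serves an optimization problem together with all its constrained variants. The basic question is how small it can be. We study this question for the problem of fitting $k$ lines to $n$ points.

**Linear facilities.** Weights are always positive, and the points of an unweighted set have weight 1. For $P\subset\mathbb R^d$ and $z\in\{1,2\}$, put

$$\operatorname{cost}^z_Y(P)=\sum_{p\in P}w(p)\operatorname{dist}(p,Y)^z .$$

A *query* $Y$ is one of the following:

- (a) a union of at most $k$ lines and points;
- (b) one flat of any dimension;
- (c) one non-vertical hyperplane or, if $d=2$, at most $k$ non-vertical lines, with distances measured along the $x_d$-axis (regression distances).

A weighted subset $\mathcal S\subseteq P$ is a *median* ($z=1$) or *mean* ($z=2$) *$\varepsilon$-coreset* if every query satisfies

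$$|\operatorname{cost}^z_Y(\mathcal S)-\operatorname{cost}^z_Y(P)|\le\varepsilon\operatorname{cost}^z_Y(P).$$

It is *joint* if it is both. The main theorem of Feldman, Fiat and Sharir [8, Theorem 3.1] gives joint coresets of size $\varepsilon^{-d-k}(\log n)^{O(j^2)+2k-1}$, for flats of dimension at most $j$ in (b). Its main tool is a coreset for collinear points against $k$ *weighted facilities*, where the distance to a facility is multiplied by the weight of that facility.

**Results.** As in [8], $k$ and $d$ are constants unless stated otherwise. We assume $n,d\ge2$ and $0<\varepsilon\le1/2$, and write $D=\max\{d,3\}$ and

$$M_z(n,\varepsilon)=\varepsilon^{-2D/(D+3)}(\log n)^{3(z-1)/(D+3)} .$$

**C1** *Weighted facilities* (Theorem 2.3). For every $k$, points on a line have a coreset of size $O(k2^k\varepsilon^{-1}\log n)$, found deterministically.

**C2** *Linear facilities* (Theorem 3.5, the main result). There are median ($z=1$) and joint ($z=2$) coresets of size $O(\varepsilon^{-1}\log n+M_z\log^{O(1)}(1/\varepsilon))$. They can be computed in expected time $n\varepsilon^{-O(1)}$.

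**C3** *Arbitrary dimension* (Theorem 3.6). For queries of type (a), size $O(\varepsilon^{-1}\log n+\varepsilon^{-2}\log^4(1/\varepsilon))$ suffices, independently of $d$.

**C4** *Lower bounds* (Theorem 4.3). For $\varepsilon\le1/10$ and $n\ge\varepsilon^{-3}$, size $\Omega(\varepsilon^{-1}\log n+M_z)$ is necessary, even if the only queries are pairs of lines.

In this range, for $k\ge2$, the optimal size is therefore exactly $\Theta(\varepsilon^{-1}\log n)$ once $\log n\ge1/\varepsilon$. For $d\le3$ it is enough that $\log n$ exceed a fixed power of $\log(1/\varepsilon)$. For $d\ge4$ the mean can require polynomially more points than the median. We do not remove the factor $\log^{O(1)}(1/\varepsilon)$, whose exponent is an absolute constant, and we do not optimize the dependence on $k$ and $d$. Running times refer to a real RAM that can draw random unit vectors.

**Related Work.**

**C1** The size in [8] is $2^{O(k)}\varepsilon^{-2k-1}\log^{4k-3}n$. For $z=1$, Har-Peled [11] obtained $2^{O(k)}\varepsilon^{-k-1}\log^{k+1}n$. Feldman and Schulman [10] obtained $k^{O(k)}\varepsilon^{-2}\log^2n$ without assuming collinearity.

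**C2–C3** For the $k$-line median, Feldman and Langberg [9] gave size $(\varepsilon^{-1}\log n)^{O(k)}+O(dk/\varepsilon^2)$, using negative weights and points outside $P$. Varadarajan and Xiao [20, 21] showed that the worst-case total sensitivity is $\Theta(\log n)$, and obtained subsets of size $O(d\varepsilon^{-2}\log^2n)$. The sampling theorem of Braverman, Feldman and Lang [4] reduces this to $O(d\varepsilon^{-2}\log n\log\log n)$, the best earlier bound known to us.

A single flat alone is not new. That case amounts to approximating zonoids, where the exponent $2d/(d+3)$ is classical [3, 17]; see also [15]. Our combination of low-crossing partitions with partial colorings follows Matoušek [17].

**C4** The first term uses Har-Peled's idea of exponentially spaced points [11]; see also [21]. The second uses the Fourier method of discrepancy theory [3, 18]. We know of no earlier lower bound for these problems with a fractional power of $\log n$.

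**Why do the two terms add?** As in [8, 9, 21], we first cluster $P$ around $k$ approximately optimal lines, called axes. Along an axis the cost is essentially piecewise polynomial, and $O(\varepsilon^{-1}\log n)$ linear constraints preserve it. What remains is a correction, proportional to the distance from the axis and smooth except along a few creases. The difficulty is that this correction lives on many scales at once. We cover the points by a fixed family of boxes, each of which may span many scales, so that every query is well behaved on the members of a short partition into boxes (Lemma 3.3).

Section 2 treats points on a line, Section 3 general point sets, and Section 4 the lower bounds.

## 2 Coresets for Weighted Facilities

### 2.1 Scores for points on a line

**Profiles.** A *profile* is a function $g=\min_{i\le k}g_i$ on $\mathbb R$, where $g_i(t)=\|\alpha_i+t\beta_i\|$ for some vectors $\alpha_i,\beta_i$. Along a line, the weighted distance to $k$ facilities is a profile, and so is the distance to $k$ flats. Completing the square gives $g_i(t)=\|(\theta_i(t-c_i),h_i)\|$ with real $\theta_i,c_i,h_i$. Since the $g_i^2$ are quadratic, $\mathbb R$ splits into at most $2k-1$ *Voronoi intervals*, on each of which $g$ equals one $g_i$ [8, Lemma 2.5].

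For $y\in\mathbb R^m$ and a uniformly random unit vector $\vartheta$, we have

$$\|y\|=C_m\,\mathbb E|\langle\vartheta,y\rangle|,\qquad C_2=\pi/2. \tag{2.1}$$

**Observation 2.1.** *For $z\in\{1,2\}$, we can write $g^z=c\,\mathbb E\varphi$ with $c\le\pi/2$, where each $\varphi$ satisfies $0\le\varphi\le g^z$ and is piecewise polynomial of degree at most 2, with at most $4k$ pieces.*

*Proof.* For $z=2$ take $\varphi=g^2$. For $z=1$ apply (2.1) with $m=2$ on each Voronoi interval. □

The next lemma combines the interval covers of [1] with the peeling argument of [20].

**Lemma 2.2.** *Let $P$ be a multiset of $n$ reals, with weights at least 1 and total weight $W$. In time $O(2^kn\log n)$ one can compute scores $s(p)>0$ with $\sum_p w(p)s(p)\le9\cdot2^k(1+\ln W)$, such that every profile $g$ satisfies*

$$g(p)^z\le s(p)\sum_{q\in P}w(q)g(q)^z\qquad(p\in P,\ z=1,2).$$

*Proof.* For $X\subseteq P$ with extreme points $a\le b$, let $Y_1(X)=\{a,b\}$. For $k>1$, split $X$ at $m=(a+b)/2$ into $X'$ and $X''$, and let $Y_k(X)=Y_{k-1}(X')\cup Y_{k-1}(X'')$, with $Y_{k-1}(\emptyset)=\emptyset$. This set contains $a$ and $b$ and has at most $2^k$ points.

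We claim that if at most $k$ intervals cover $Y_k(X)$, then after tripling about their centers they cover $X$. This is clear for $k=1$. If $k$ of them meet $[a,m]$, then the one containing $b$ contains $[m,b]$, and its triple covers $X$. The case of $[m,b]$ is symmetric. Otherwise each half meets at most $k-1$ intervals, and induction applies. Applying the claim to the intervals $\{g_i\le r\}$ gives $\max_Xg\le3\max_{Y_k(X)}g$.

Now remove weight continuously. At each moment let $X$ be the set of points that still have weight, and let every point of $Y_k(X)$ lose weight at unit rate. Suppose $p$ is exhausted at time $\tau(p)\in[1,W]$. Until then, some point $q$ with $g(q)\ge g(p)/3$ is always losing weight. Hence $\sum_qw(q)g(q)^z\ge\tau(p)g(p)^z/9$, and we take $s(p)=9/\tau(p)$. Moreover,

$$\sum_p\frac{w(p)}{\tau(p)}\le\int_0^W\frac{2^k\,d\tau}{\max\{1,\tau\}}=2^k(1+\ln W).$$

The set $X$ changes at most $n$ times, and a balanced search tree yields $Y_k(X)$ in $O(2^k\log n)$ time. □

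### 2.2 The construction

**Algorithm** LINE-CORESET$(P,k,\varepsilon)$

1. Compute the scores $s$ of Lemma 2.2, and set $\delta=\varepsilon/(7k)$.
2. Cut the sorted set $P$ greedily into maximal blocks of total score at most $\delta$. A point of larger score forms its own block.
3. By Carathéodory's theorem, replace each block by at most four of its points, weighted so as to preserve the sums of $1$, $t$, $t^2$ and $s$.
4. Return the union of these weighted sets.

Matching moments on blocks goes back to [12]. Here the scores are matched as well.

**Theorem 2.3.** *For $n$ points on a line and any $k\ge1$, LINE-CORESET returns in time $O(2^kn\log n)$ a weighted subset of size $O(k2^k\varepsilon^{-1}\log n)$. It preserves, within $1\pm\varepsilon$, the sum of weighted distances to any $k$ weighted facilities, and the sum of their squares.*

*Proof.* Two consecutive blocks have total score above $\delta$, which gives the size. Step 3 takes linear time if we eliminate one point out of five at a time.

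Fix a profile $g$, put $\Gamma=\sum_pg(p)^z$, and take $\varphi$ from Observation 2.1. The sum of $\varphi$ is preserved on every block that lies in one piece of $\varphi$. There are at most $4k$ other blocks, and none is a singleton. Since $0\le\varphi\le s\Gamma$ on $P$, the old and new sums on such a block both lie in $[0,\delta\Gamma]$. The total error is thus at most $(\pi/2)\,4k\delta\Gamma\le\varepsilon\Gamma$. □

## 3 Coresets for $P\subseteq\mathbb R^d$

We identify functions on a finite set with vectors, and extend them by zero when necessary. We use two known facts.

**(F1)** [2] Any $M$ polynomials of bounded degree in $r=O(1)$ real variables have $O(M^r)$ sign patterns, and these can be listed in time $M^{O(1)}$.

In particular, fix $N$ weighted points. Let $f$ range over distances to queries and absolute values of affine functions, and let $\Gamma$ range over the positive reals. Consider the vectors $wf^z/\Gamma$ whose entries are at most a given constant. After rounding down to multiples of $\delta$, they take $(N/\delta)^{O(1)}$ values, which can be listed in time $(N/\delta)^{O(1)}$.

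**(F2)** Any $m$ points in $\mathbb R^d$ can be ordered, in polynomial time, so that the sign of every polynomial of degree at most 8 changes $O(m^{1-1/d})$ times along the order.

This is the theorem on spanning paths of low crossing number ([6, 13]; see [18, Chapter 5]). It applies because, by (F1), the sets $\{q>0\}$ have dual shatter function $O(M^d)$.

### 3.1 Random partial colorings

The following is a variant of the walk of Lovett and Meka [16].

**Lemma 3.1.** *Let $E\subseteq\mathbb R^m$ be a subspace of dimension at most $m/4$. In expected polynomial time one can sample $\chi\in[-1,1]^m\cap E^\perp$ with at least $m/8$ entries equal to $-1$, such that for all $v$ and all $\lambda>0$,*

$$\Pr\big[|\langle\chi,v\rangle|>\lambda\|v\|_2\big]\le4e^{-\lambda^2/24}.$$

*Proof.* Start at $\chi=0$, and call a coordinate frozen once it equals $\pm1$. While fewer than $m/4$ coordinates are frozen, the vectors of $E^\perp$ that vanish on them form a space of dimension at least $m/2$. Draw a uniform unit vector $\vartheta$ in this space. Add $\gamma\vartheta$ to $\chi$, where $\gamma\le1$ is the largest number for which both $\chi\pm\gamma\vartheta$ lie in the cube.

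Condition on the pair $\pm\vartheta$. Then $\|\chi\|_2^2$ grows by $\gamma^2$ on average, and if $\gamma<1$ one of the two signs freezes a new coordinate. So $\|\chi\|_2^2+2\cdot\#\{\text{frozen}\}$ grows by at least 1 in expectation. It never exceeds $3m$, so the walk ends within $6m$ steps with probability at least $1/2$.

Given the past, each step satisfies

$$\mathbb Ee^{\gamma\langle\vartheta,v\rangle}\le\mathbb E\cosh\langle\vartheta,v\rangle\le e^{\|v\|_2^2/m}.$$

The walk truncated at $6m$ steps therefore has $\mathbb Ee^{\langle\chi,v\rangle}\le e^{6\|v\|_2^2}$, which gives the tail bound $2e^{-\lambda^2/24}$. Restarting unfinished walks at most doubles it. Finally, replace $\chi$ by $-\chi$ if necessary. □

### 3.2 Functions with creases

**Charts.** A *chart* on a finite set $G\subset\mathbb R^d$ is a map $\Phi:G\to[-1,1]^r$, $r=O(1)$, such that every set $\{\Phi_l>c\}$ is determined by the signs of $O(1)$ polynomials of degree at most 8.

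Given a chart and an integer $b\ge1$, put $\eta=b^2|G|^{-1/D}$. We define a space $E_G$ of functions on $G$. If $\eta>1$, let $E_G=0$. Otherwise cut the order of (F2) into *cells* of $b$ consecutive points (the last may be shorter). A cell is *wide* if some $\Phi_l$ varies on it by more than $\eta$. Let $E_G$ consist of the functions that agree, on each cell that is not wide, with some affine function of $\Phi$.

Each set $\{\Phi_l>c\}$ splits $O(|G|^{1-1/D})$ cells. Integrating over $c\in[-1,1]$ shows that there are $O(|G|^{1-1/D}/\eta)=O(|G|/b^2)$ wide cells. Hence

$$\dim E_G=O(|G|/b). \tag{3.1}$$

**Smooth and tame functions.** A function on $G$ is *smooth* if it equals $\Psi\circ\Phi$, where $\Psi$ and its derivatives of order at most 2 are $O(1)$ on the cube. A function $h$ is *tame* if $|h|=O(1)$, $|h(p)-h(p')|=O(\|\Phi(p)-\Phi(p')\|)$, and its Euclidean distance to $E_G$ satisfies

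$$\operatorname{dist}_2(h,E_G)^2=O(\eta^3|G|)=O(b^6|G|^{1-3/D}). \tag{3.2}$$

Tameness is preserved by averages, and by linear combinations of $O(1)$ functions with $O(1)$ coefficients.

**Lemma 3.2.** *(i) Smooth functions are tame.*

*(ii) A maximum of $O(1)$ tame functions is tame, provided each pairwise difference has, on $G$, the sign of a polynomial of degree at most 2.*

*(iii) If $y:G\to\mathbb R^d$ has smooth coordinates and is an affine map divided by a positive function, then $\|y\|$ is tame.*

*Proof.* Only (3.2) needs proof, and it is trivial when $\eta>1$. The squared distance to $E_G$ is a sum over the cells that are not wide.

(i) On such a cell, the first-order Taylor approximation has error $O(\eta^2)$. The total is $O(\eta^4|G|)$.

(ii) On a cell where no difference changes sign, the maximum equals one of the given functions. These cells contribute $O(\eta^3|G|)$ in all. There are $O(|G|^{1-1/D})$ other cells, and a constant approximates the maximum on each with squared error $O(b\eta^2)$. It remains to note that $b|G|^{1-1/D}\le\eta|G|$.

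(iii) By (i) and (ii), each $|\langle\vartheta,y\rangle|$ is tame. Now apply (2.1). □

### 3.3 Points around one axis

Write $p=(t,x)\in\mathbb R\times\mathbb R^{d-1}$ and $\rho=\|x\|$. We consider the functions

$$f=\min_{i\le k}f_i,\qquad f_i(t,x)=\|\alpha_i+t\beta_i+B_ix\|, \tag{3.3}$$

where $\alpha_i,\beta_i\in\mathbb R^d$ and each $B_i$ has operator norm at most 1. Put $g_i(t)=f_i(t,0)$ and $g(t)=f(t,0)$. Then $g$ is a profile, $|f_i-g_i|\le\rho$, and $|f-g|\le\rho$. For $1\le L\le N$ let

$$\sigma_z(N)=N^{-1/2}\big(L^{z-1}/N\big)^{3/(2D)} .$$

**Lemma 3.3.** *Fix a constant $\delta>0$ and $z\in\{1,2\}$. Let $X$ be a set of at most $N$ weighted points, $N\ge2$. One can compute in polynomial time a subspace $E\subseteq\mathbb R^X$ of dimension at most $\delta N+O(1)$ with the following property. Suppose that $f$ has the form (3.3), and that $\Gamma>0$ satisfies*

$$w\rho^z\le\Gamma/N\ \text{ and }\ wg^z\le L\Gamma/N\ \text{ on }X,\qquad\sum_Xwg^z\le\Gamma. \tag{3.4}$$

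*Then $wf^z/\Gamma=v_0+v_1+v_2$, where $v_0\in E$, $\|v_1\|_1=O(L/N)$ and $\|v_2\|_2=O(\sigma_z(N)\log^{O(1)}N)$.*

*Proof.* We first construct $E$, and then decompose $wf^z$.

**Blocks.** Sort $X$ by $t$ and cut it into blocks of a large constant size. Let $E_0$ be spanned by the restrictions of $wq$ to single blocks, where $q$ is a polynomial of degree at most 2. The block size can be chosen so that $\dim E_0\le\delta N/2+O(1)$. An interval $I$ of $t$-values splits at most two blocks, which gives:

(B) If $|wq|=O(L\Gamma/N)$ at the points with $t\in I$, then $wq\mathbf 1_{t\in I}$ is within $\ell_1$-distance $O(L\Gamma/N)$ of $E_0$.

**Slabs.** Given a real function (a *key*) on a set of points, rank its distinct values. A *dyadic range* consists of the points whose rank lies in a given dyadic interval. Each point is in $O(\log N)$ dyadic ranges. The points with key in a given interval form a disjoint union of $O(\log N)$ dyadic ranges.

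Consider the points with $\rho>0$, and a dyadic range of the key $t$, with extreme values $t_-\le t_+$ and midpoint $\bar t$. Split this range into at most four *slabs*:

- the points with $t_-<t\le\bar t$, where we set $u=t-t_-$;
- the points with $\bar t<t<t_+$, where we set $u=t_+-t$;
- the points with $t=t_-$, and those with $t=t_+$, where we set $u=1$.

On each slab, $u>0$ and $t=t_0+\varsigma u$, with constants $t_0$ and $\varsigma\in\{-1,0,1\}$.

Let $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta\notin(t_-,t_+)$. Then $|\varsigma|u\le|t-\zeta|$, so $|t_0-\zeta|+|\varsigma|u\le3|t-\zeta|$. Suppose a polynomial $q$ of degree at most 2 is constant or has only such roots, and expand $q(t_0+\varsigma u)=\sum_lq_lu^l$. Factoring $q$ gives

$$\sum_l|q_l|u^l\le9|q(t)|\quad\text{on the slab}. \tag{3.5}$$

Now suppose we are given an interval $I$ and $O(1)$ polynomials of degree at most 2. Cut $I$ into open intervals and single values at the real parts of their roots. This partitions the points with $t\in I$ and $\rho>0$ into $O(\log N)$ slabs, on each of which (3.5) holds for all the given polynomials.

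**Boxes.** On a slab we use the keys $w$, $wu^2$, $w\rho^2$, and $u^l\rho^{l'}$ for integers $|l|,|l'|\le2$. A *box* is a nonempty intersection of one dyadic range of each key. Every point lies in $\log^{O(1)}N$ boxes in all. Given $O(\log N)$ comparisons of keys with thresholds, a slab splits into $\log^{O(1)}N$ boxes, on each of which every comparison has a constant outcome.

The chart of a box $G$ consists of the coordinates of $\omega=x/\rho$ and the functions $u^l\rho^{l'}/\max_Gu^l\rho^{l'}$. Squaring and clearing denominators shows that this is indeed a chart. Its purpose is the following property:

(M) A constant scalar or vector multiple of $u^l\rho^{l'}$ that is $O(1)$ on $G$ is an $O(1)$ multiple of a chart coordinate.

Let $E$ be spanned by $E_0$ and by the spaces $w\rho E_G$, $w\rho uE_G$ and $w\rho^2E_G$, over all boxes $G$. By (3.1), a suitable $b=O(\log^{O(1)}N)$ gives $\dim E\le\delta N+O(1)$.

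Now fix $f$. It suffices to treat the points over one Voronoi interval $I$, on which $g=g_i$, say. There we write

$$f^z=f_i^z-R,\qquad R=\max_j\,(f_i^z-f_j^z).$$

**The correction $R$.** It vanishes where $\rho=0$. Partition the other points into $O(\log N)$ slabs on which (3.5) holds for all the polynomials $g_j^2$ and $q_j=g_i^2-g_j^2$. On one such slab, rename the coefficients so that $f_j=\|\alpha_j+u\beta_j+B_jx\|$ and $q_j=\sum_lq_{jl}u^l$. By (3.5),

$$\max\{\|\alpha_j\|,\,u\|\beta_j\|\}\le3g_j .$$

Put $T=\max\{\|\alpha_i\|,\,u\|\beta_i\|,\,12\rho\}$. Then $g\le2T$ and $T\le3g+12\rho$.

At a point where $f_j=f$, we have $g_i\le g_j\le g_i+2\rho\le3T$, and so $|q_j|\le10\rho T$. By (3.5), such a point satisfies

$$\|\alpha_j\|\le9T,\qquad u\|\beta_j\|\le9T,\qquad|q_{jl}|u^l\le90\rho T\quad(l=0,1,2). \tag{3.6}$$

Split the slab into $\log^{O(1)}N$ boxes, on each of which:

1. one fixed term attains the maximum defining $T$;
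2. every inequality in (3.6), for every $j$, has a constant outcome;
3. if $z=2$, the quantity $\max\{wT^2,\Gamma/N\}$ varies by a factor of at most 2.

All these conditions are enforced by comparisons of keys with thresholds. The third needs $O(\log N)$ thresholds, because $wT^2=O(L\Gamma/N)$ by (3.4).

Fix such a box $G$, and let $J$ be the set of indices satisfying (3.6) on $G$. It contains $i$, and every index that attains $f$ at some point of $G$. So on $G$ the maximum defining $R$ may be restricted to $J$. For $j\in J$ define

$$\bar y_j=\frac{\alpha_j+u\beta_j}{T},\qquad y_j=\bar y_j+\frac\rho TB_j\omega,$$

$$h_j=\frac{f_i^2-f_j^2}{\rho T}=\frac{q_j}{\rho T}+2\langle\bar y_i,B_i\omega\rangle-2\langle\bar y_j,B_j\omega\rangle+\frac\rho T\big(\|B_i\omega\|^2-\|B_j\omega\|^2\big).$$

By (3.6) and (M), these are polynomials in the chart, of bounded degree and with $O(1)$ coefficients. In particular they are smooth. Note that $\|y_j\|=f_j/T$.

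*Case $z=2$.* By Lemma 3.2(ii), $R/(\rho T)=\max_{j\in J}h_j$ is tame. Let $\kappa=\max_G\max\{wT^2,\Gamma/N\}$. By (3.4) and condition 3,

$$\kappa=O(L\Gamma/N),\qquad\kappa|G|=O(\Gamma),\qquad(w\rho T)^2\le\kappa\Gamma/N .$$

Since $w\rho TE_G\subseteq E$, (3.2) bounds the squared distance from $wR\mathbf 1_G$ to $E$ by

$$O\Big(b^6\frac{\Gamma}{N}\,\kappa|G|^{1-3/D}\Big)=O\Big(b^6\frac\Gamma N(\kappa|G|)^{1-3/D}\kappa^{3/D}\Big)=O(b^6\Gamma^2\sigma_2^2).$$

*Case $z=1$.* If $T=12\rho$ on $G$, then $(f_i-f_j)/\rho=12(\|y_i\|-\|y_j\|)$ is tame by Lemma 3.2(iii). Otherwise $g_j\ge g_i\ge T/3$, so $\|y_j\|\ge1/3-1/12=1/4$. Then

$$\frac{f_i-f_j}\rho=\frac{h_j}{\|y_i\|+\|y_j\|}$$

is smooth, as we see by replacing the norm with a positive $C^\infty$ function that agrees with it outside the open ball of radius $1/4$. In both situations $R/\rho$ is tame by Lemma 3.2(ii), because $f_j-f_{j'}$ has the sign of $f_j^2-f_{j'}^2$. Since $w\rho\le\Gamma/N$ and $D\ge3$, the squared distance from $wR\mathbf 1_G$ to $E$ is $O(b^6\Gamma^2\sigma_1^2)$.

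Summing over the $\log^{O(1)}N$ boxes gives the required decomposition of $wR/\Gamma$.

**The main term $f_i^z$.** Over $I$ we have $f_i\le g+\rho$. For $z=2$, (B) therefore applies directly.

Let $z=1$. The vectors that admit the required decomposition, with given constants, form a closed convex set. So by (2.1) it suffices to decompose $w|\ell|\mathbf 1_{t\in I}$, where

$$\ell=a(t)+\langle v,x\rangle,\qquad a\text{ is affine},\quad|a|\le g\text{ on }I,\quad\|v\|\le1.$$

After splitting $I$ at the zero of $a$ and changing signs, we may assume $a\ge0$. Write $|\ell|=\ell+2\max\{0,-\ell\}$. The first summand is handled by (B).

The second summand vanishes unless $a<\rho$. Use slabs on which (3.5) holds for $a=a_0+a_1u$. There it vanishes unless $|a_0|\le9\rho$ and $|a_1|u\le9\rho$. Split the slabs into boxes on which these two comparisons are constant. On a box where both hold, $\ell/\rho$ is smooth by (M), so $\max\{0,-\ell\}/\rho$ is tame. We conclude as in the case $z=1$ above. □

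### 3.4 The construction

Let $P$ have weights $w_0\ge1$ and total weight $W$, and put $L=1+\ln W$. A *setting* is a choice of exponent $z$ and of distance (Euclidean, or vertical if $d=2$). For a median coreset we use only the settings with $z=1$.

**Axes.** In each setting we compute $k$ lines, the *axes*, whose cost is at most 16 times that of any $k$ lines and points. It suffices to try all $k$-tuples of lines that pass through two input points, or through one input point in the direction of the first coordinate axis.

Indeed, following [19], replace each point facility by a line through it. Translate each line to the nearest point that it serves. Then rotate it about this point to the served point of smallest angle (for vertical distances, of closest slope), if there is one. Each of the two moves at most doubles the distance of every served point.

Cluster $P$ by nearest axis. In each cluster use affine coordinates $(t,x)$, where $t$ runs along the axis and $x$ is the orthogonal or vertical offset from it. The distance to $k$ lines and points then has the form (3.3).

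**Scores.** In each setting, let $s$ be the score of Lemma 2.2, applied to the $t$-coordinates of each cluster. Let $s'=\rho^z/\sum_Pw_0\rho^z$, or $s'=0$ if this sum vanishes. Suppose $k$ lines and points have cost $\Gamma_0$ on $P$. Then $\sum w_0\rho^z\le16\Gamma_0$, and hence $\sum w_0g^z=O(\Gamma_0)$. Consequently

$$g^z=O(s\Gamma_0),\qquad\rho^z=O(s'\Gamma_0). \tag{3.7}$$

For single flats, give the affine functions on $P$ the norm $\sum w_0|a|$, and take an Auerbach basis $(a_l)$. This is a basis of unit vectors in which the coefficients of any function are bounded by its norm. It is found by maximizing the determinant over the polynomially many vertices of the unit ball. Put $s''=(\sum_la_l^2)^{1/2}>0$. The functions $a_l/s''$ form a chart on every subset of $P$.

Altogether, $\sum w_0s=O(L)$, while $\sum w_0s'$ and $\sum w_0s''$ are $O(1)$.

Let $\bar z$ be the largest exponent in use. For a sufficiently large constant $C$, put

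$$N^*=C\Big(L/\varepsilon+L^{3(\bar z-1)/(D+3)}\varepsilon^{-2D/(D+3)}\log_2^C(2/\varepsilon)\Big).$$

**Algorithm** REDUCE$(P,k,\varepsilon)$

1. Compute the axes and scores. Set $\mathcal S=P$ and $w=w_0$.
2. Put $N=|\mathcal S|$. If $N\le N^*$, return $\mathcal S$.
3. Let $X$ be the set of points of $\mathcal S$ with $ws\le C_0L/N$ and $ws',ws''\le C_0/N$ in all settings, where $C_0$ is a large constant.
4. Let $E\subseteq\mathbb R^X$ be spanned by:
   - the spaces of Lemma 3.3, for the part of $X$ in each cluster of each setting;
   - the space $ws''E_X$, for the chart $(a_l/s'')$ and a large constant $b$;
   - the vectors $ws$, $ws'$, $ws''$, and $wq$ for all polynomials $q$ of degree at most 2.
5. Sample $\chi$ by Lemma 3.1. Replace $w$ by $w(1+\chi)$ on $X$, delete the points of weight zero, and go to Step 2.

**Lemma 3.4.** *REDUCE runs in expected time polynomial in $|P|$, and returns at most $N^*$ points of total weight $W$. With probability at least $1/2$ they form a median ($\bar z=1$) or joint ($\bar z=2$) $\varepsilon$-coreset.*

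*Proof.* Since $\chi\perp E$, the weighted sums of the scores, and of all polynomials of degree at most 2, never change. Markov's inequality thus gives $|X|\ge N/2$ for large $C_0$. Taking $\delta$ small and $b,C$ large gives $\dim E\le N/8$. So Lemma 3.1 applies, and each round removes at least $N/16$ points.

The squared distance to one flat, Euclidean or vertical, is a quadratic polynomial, so its sum is preserved exactly. By (2.1), the unsquared distance to a flat is a positive mixture of functions $|a|$ with $a$ affine. Hence it suffices to consider $f=|a|$ with $z=1$, and distances $f$ to $k$ lines and points.

Let $\Gamma_0=\sum w_0f^z$. We may assume $\Gamma_0>0$. Suppose inductively that $\sum wf^z\le2\Gamma_0$ for all such $f$ at the start of a round.

For $k$ lines and points, (3.4) holds in each cluster with $\Gamma$ a constant multiple of $\Gamma_0$. Its first two conditions follow from (3.7) and Step 3. The third follows from $g\le f+\rho$, since $\sum w\rho^z$ is unchanged. So Lemma 3.3 decomposes the restriction of $wf^z/\Gamma_0$ to $X$.

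For $f=|a|$, the function $a/(\Gamma_0s'')$ is linear in the chart, with coefficients in $[-1,1]$, so its absolute value is tame. As $ws''=O(1/N)$ on $X$, the vector $wf/\Gamma_0$ is within $\ell_2$-distance $O(\sigma_1)$ of $E$. It therefore has a decomposition of the same kind.

The round changes the cost by $\langle\chi,wf^z\rangle$. By (F1) with precision $N^{-2}$, we can select $N^{O(1)}$ of the vectors $wf^z/\Gamma_0$ so that every other one is within $\ell_1$-distance $1/N$ of a selected one. For a selected vector $v_0+v_1+v_2$, we have $\langle\chi,v_0\rangle=0$ and $|\langle\chi,v_1\rangle|\le\|v_1\|_1$. Apply Lemma 3.1 to each $v_2$, with $\lambda$ a large multiple of $\sqrt{\log N}$. With probability at least $1-1/N$, every cost changes by $O(e(N))\,\Gamma_0$, where

$$e(N)=L/N+\sigma_{\bar z}(N)\log^{O(1)}N .$$

The values of $N$ decrease geometrically and exceed $N^*$. So the total failure probability is at most $16/N^*\le1/2$, and the total relative error is $O(e(N^*))$.

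This error is at most $\varepsilon$ for large $C$. If $L\le\varepsilon^{-4}$, substitute the definition of $N^*$ and use $\log N^*=O(C\log(2/\varepsilon))$. Otherwise $N^*\ge C\varepsilon^{-4}$, and it suffices that $\sigma_{\bar z}(N)\le N^{-1/2}$. The same bound on the accumulated error maintains the inductive hypothesis. □

We can now prove the main result.

**Theorem 3.5.** *Let $k\ge1$ and $d\ge2$ be constants, let $D=\max\{d,3\}$, and let $P$ be a set of $n$ points in $\mathbb R^d$. In expected time $n\varepsilon^{-O(1)}$ one can compute a median $\varepsilon$-coreset for $P$ of size*

$$O\Big(\varepsilon^{-1}\log n+\varepsilon^{-\frac{2D}{D+3}}\log^{O(1)}\tfrac1\varepsilon\Big),$$

*and a joint $\varepsilon$-coreset of size*

$$O\Big(\varepsilon^{-1}\log n+\varepsilon^{-\frac{2D}{D+3}}(\log n)^{\frac3{D+3}}\log^{O(1)}\tfrac1\varepsilon\Big).$$

*Proof.* Lemma 3.4 gives the sizes, so only the running time remains.

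We first make REDUCE error-free. On an input of $m$ points, run it with accuracy $\varepsilon/4$. There are $O(\log m)$ rounds, each at most doubling a weight, so $|w/w_0-1|\le K$ for some $1\le K=m^{O(1)}$. Use (F1) to list the vectors $w_0f^z/\Gamma$ with entries at most 1, rounded down to multiples of $\varepsilon/(100mK)$. Accept if every listed $v$ with $\sum_pv_p\ge1/2$ satisfies

$$\Big|\sum_p\big(w(p)/w_0(p)-1\big)v_p\Big|\le\frac\varepsilon2\sum_pv_p .$$

Rounding changes each of the two sums by at most $\varepsilon/100$. Hence the test accepts every $(\varepsilon/4)$-coreset. Taking $\Gamma$ equal to the cost shows that it accepts only $\varepsilon$-coresets. Repeating until acceptance takes expected time $(m/\varepsilon)^{O(1)}$.

Next we merge and reduce with varying accuracy, as in [5]. Assume $n>1/\varepsilon$, since otherwise we can return $P$. Build a balanced binary tree on $P$, and put $\varepsilon_r=\varepsilon/(20r^2)$. At a node of height $r\ge1$, compute an $\varepsilon_r$-coreset of the union of the sets of its children, temporarily scaling the weights to have minimum 1. Then raise every weight below $\varepsilon_r$ to $\varepsilon_r$.

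Raising the weights adds at most $\varepsilon_r$ times the cost of the input points below the node. So each level adds relative error at most $3\varepsilon_r$, for a total of at most $\varepsilon/4$.

A call at height $r$ has $W=O(2^r/\varepsilon_r)$. Its input and output therefore have $(r/\varepsilon)^{O(1)}$ points, and the total expected time is

$$\sum_r\lceil n2^{-r}\rceil(r/\varepsilon)^{O(1)}=n\varepsilon^{-O(1)}.$$

One last call at the root, with accuracy $\varepsilon/2$ and $\log W=O(\log n)$, gives the stated sizes. □

### 3.5 Coresets in high dimension

Here we replace the boxes by chaining with random projections, a method used for point facilities in [7].

**Theorem 3.6.** *For constant $k$ and arbitrary $d$, any $n$ points in $\mathbb R^d$ have a joint $\varepsilon$-coreset for queries of type (a), of size $O(\varepsilon^{-1}\log n+\varepsilon^{-2}\log^4(1/\varepsilon))$. It is found with probability at least $1/2$ in expected time polynomial in $n$ and $d$.*

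*Proof.* Run REDUCE with the scores $s,s'$ only, and with $N^*$ a large multiple of the stated size. Let $E$ be spanned by the vectors $ws,ws'$ and by the block spaces $E_0$ of the clusters, now formed with polynomials in $t$ alone. Its dimension does not depend on $d$, and (3.4) holds as before.

Fix a cluster. By Observation 2.1 and (B), $|\langle\chi,wg^z/\Gamma\rangle|=O(L/N)$. It remains to treat the set $\mathcal K$ of vectors $w(f^z-g^z)/\Gamma$.

If two nonnegative functions $F,F'$ are at most $g+O(\rho)$ and differ by $O(\delta\rho)$, then (3.4) gives

$$\|w(F^z-F'^z)/\Gamma\|_2=O(\delta N^{-1/2}). \tag{3.8}$$

In particular, the members of $\mathcal K$ have norm $O(N^{-1/2})$. We claim that for $1/N\le\delta\le1/2$, the set $\mathcal K$ has an $O(\delta N^{-1/2})$-net of size $\exp(O(\delta^{-2}\log^2N))$.

Given a query, choose orthonormal vectors $e_1,\dots,e_{2k}$, enlarging $d$ if needed, whose span $U$ contains the $x$-parts of all its facilities. Put

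$$\pi(x)=\big(\langle x,e_1\rangle,\dots,\langle x,e_{2k}\rangle,\operatorname{dist}(x,U)\big).$$

Then $f(t,x)=\tilde f(t,\pi(x))$, where $\tilde f$ is the distance to $k$ lines and points in $\mathbb R^{2k+2}$.

Let $H$ be a normalized Gaussian matrix with $m=O(\delta^{-2}\log N)$ rows. Call $H$ *good* for the query if it preserves, within $1\pm\delta$, the lengths of the $O(N)$ vectors $e_l$, $\omega$, $\omega\pm e_l$ and $\omega-\sum_l\langle\omega,e_l\rangle e_l$. Here $\omega=x/\rho$ ranges over the points with $\rho>0$. By the Johnson–Lindenstrauss lemma [14], $H$ is good with probability at least $1/2$.

For a good $H$, round each $He_l$ to a point $\hat e_l$ of a fixed $\delta$-net of the ball of radius 2. Then

$$c_l:=\langle H\omega,\hat e_l\rangle=\langle\omega,e_l\rangle+O(\delta),\qquad\Big\|H\omega-\sum_lc_l\hat e_l\Big\|=\operatorname{dist}(\omega,U)+O(\delta).$$

So $\pi$ is within $O(\delta\rho)$ of one of $(6/\delta)^{2km}$ maps $\hat\pi$, from a list that depends only on $H$. By (3.8), replacing $\pi$ by $\hat\pi$ moves our vector by $O(\delta N^{-1/2})$. For fixed $\hat\pi$, (F1) leaves $N^{O(1)}$ possibilities for $w\tilde f(t,\hat\pi)^z/\Gamma$ and $w\tilde f(t,0)^z/\Gamma$, up to $N^{-2}$ in each entry.

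Thus, for fixed $H$, the vectors of the queries for which $H$ is good lie in $\exp(O(\delta^{-2}\log^2N))$ balls of radius $O(\delta N^{-1/2})$. For any finite family of queries, some $H$ is good for half of them. This bounds the size of a separated subset of $\mathcal K$, and proves the claim.

Take such nets for $\delta=1/2,1/4,\dots$, down to about $1/N$. Every member of $\mathcal K$ is a sum of a point of the first net, $O(\log N)$ links between consecutive nets, and a remainder of $\ell_1$-norm $O(1/N)$. At scale $\delta$ there are $\exp(O(\delta^{-2}\log^2N))$ possible terms, each of length $O(\delta N^{-1/2})$. By Lemma 3.1, with probability at least $1-1/N$, all of them have inner product $O(N^{-1/2}\log N)$ with $\chi$. A round therefore has relative error $O(L/N+N^{-1/2}\log^2N)$, and we sum over the rounds as in Lemma 3.4. □

## 4 Lower Bounds

In this section $\varepsilon\le1/10$ and $n\ge\varepsilon^{-3}$. A coreset is only required to handle pairs of lines, for one exponent $z$.

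### 4.1 Points on a line

**Lemma 4.1.** *Some set of $n$ collinear points requires coresets of size $\Omega(\varepsilon^{-1}\log n)$.*

*Proof.* Put $p_l$ at position $M^l$ on the first coordinate axis, for $l=1,\dots,n$, where $M=2n/\varepsilon$. Let $Y_i$ consist of the second coordinate axis and a line parallel to the first at distance $M^i$. Then $\operatorname{dist}(p_l,Y_i)=\min\{M^l,M^i\}$.

The query $Y_1$ shows that a coreset has total weight at most $2n$. So, both for $P$ and for the coreset, the cost of $Y_i$ divided by $M^{iz}$ is the weight of $\{p_l:l\ge i\}$ plus a small term, at most $\varepsilon/2$ and $\varepsilon$ respectively. Hence the last $m$ points have coreset weight $(1\pm2\varepsilon)m$, for every $m$.

This weight must increase whenever $m$ grows by a factor of $1+6\varepsilon$. Between $m=\lceil1/\varepsilon\rceil$ and $m=n$, that happens $\Omega(\varepsilon^{-1}\log(\varepsilon n))=\Omega(\varepsilon^{-1}\log n)$ times. □

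On this input, a facility at the origin and a distant facility of small weight imitate $Y_i$ arbitrarily well. So Theorem 2.3 is optimal for fixed $k\ge2$.

### 4.2 Creases through a grid

Let $G=\{1/m,2/m,\dots,1\}^d$, and write its points as $y=(y_1,y')$. Let $\theta\in\mathbb R^{d-1}$ range over $1\le\|\theta\|\le2$, and let $s$ range over $[-4d,4d]$. Put $v=2\theta/\|\theta\|^2$, so that $1\le\|v\|\le2$. For $A\ge A_0$, where $A_0$ is a large constant, define

$$F_{\theta,s}(y)=\min\big\{\|y'+(A+y_1)v\|,\ \|y'-(A+s)v\|\big\}^z .$$

**Lemma 4.2.** *Let $\xi\in\mathbb R^G$, and for each $\theta$ let $q_\theta$ be a polynomial of degree at most 2. Then $\mathcal E(\theta,s)=\sum_y\xi_yF_{\theta,s}(y)+q_\theta(s)$ satisfies*

$$\sup|\mathcal E|=\Omega\big(A^{z-1}m^{-3/2}\|\xi\|_2\big).$$

*Proof.* Put $\gamma=y_1+\langle\theta,y'\rangle$. The first squared norm in $F$ minus the second equals

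$$\|v\|^2(2A+y_1+s)(\gamma-s).$$

Hence $\partial_sF=A^{z-1}H\,\mathbf 1_{s<\gamma}$, where $H=A^{1-z}\partial_s\|y'-(A+s)v\|^z$. For large $A_0$ we have $H\ge1/2$. Also, $H$ and its derivatives in $(\theta,s)$ of any fixed order are bounded, uniformly in $A$ and $y$.

Fix a $C^\infty$ function $\phi$ that is supported in $(-4d,4d)$ and equals 1 on $[-3d,3d]$. Let $\Lambda=Km$ for a large constant $K$. For $\Lambda\le\lambda\le2\Lambda$ put

$$Z(\theta,\lambda)=-A^{1-z}\int\mathcal E(\theta,s)\,\big(\phi(s)e^{-\mathrm i\lambda s}\big)'''\,ds .$$

Expanding the third derivative and applying Plancherel's theorem to each of the four terms gives

$$\iint|Z|^2\,d\lambda\,d\theta=O\big(A^{2-2z}\Lambda^6\sup|\mathcal E|^2\big). \tag{4.1}$$

We now bound the same integral from below. The polynomial $q_\theta$ contributes nothing to $Z$, and one integration by parts gives

$$Z=-\lambda^2\sum_y\xi_y\int_{-\infty}^{\gamma}H\phi_\lambda e^{-\mathrm i\lambda s}\,ds,\qquad\phi_\lambda=\phi+2\mathrm i\phi'/\lambda-\phi''/\lambda^2 .$$

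Since $|\gamma|\le2d$, we have $\phi_\lambda=1$ near $\gamma$. Integrating by parts $d+2$ more times,

$$Z=-\mathrm i\lambda\sum_y\xi_y\big(a_ye^{-\mathrm i\lambda\gamma}+O(\lambda^{-d-1})\big),\qquad a_y=\sum_{r=0}^{d+1}(\mathrm i\lambda)^{-r}\,\partial_s^rH\big|_{s=\gamma}.$$

The error terms add up to $O(\Lambda^{-d-1}m^{d/2}\|\xi\|_2)=O(K^{-d-1}\|\xi\|_2)$.

Change variables to $\zeta=(\lambda/\Lambda)(1,\theta)$. It ranges over a fixed compact region of $\mathbb R^d$ with nonempty interior. We have $d\lambda\,d\theta=\Theta(\Lambda)\,d\zeta$ and $\lambda\gamma=\Lambda\langle\zeta,y\rangle$. Each $a_y$ has bounded derivatives in $\zeta$, and $|a_y|\ge1/4$ for large $K$.

Fix a nonzero $C^\infty$ function $0\le\psi\le1$ supported inside this region, and consider the matrix with entries

$$\int\psi\,a_y\overline{a_{\tilde y}}\,e^{-\mathrm i\Lambda\langle\zeta,y-\tilde y\rangle}\,d\zeta\qquad(y,\tilde y\in G).$$

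Its diagonal entries are $\Omega(1)$. Integrating by parts $d+1$ times in the direction $y-\tilde y$ bounds an off-diagonal entry by $O((\Lambda\|y-\tilde y\|)^{-d-1})$. In each row these bounds add up to $O(K^{-d-1})$. So for large $K$ the least eigenvalue is $\Omega(1)$, and

$$\iint|Z|^2\,d\lambda\,d\theta=\Omega(\Lambda^3\|\xi\|_2^2).$$

Comparison with (4.1) proves the lemma. □

**Theorem 4.3.** *Let $d\ge2$ be constant, $z\in\{1,2\}$, $\varepsilon\le1/10$ and $n\ge\varepsilon^{-3}$. There is a set of at most $n$ points in $\mathbb R^d$ for which every weighted subset that preserves $\operatorname{cost}^z$ within $1\pm\varepsilon$, for all pairs of lines, has size*

$$\Omega\big(\varepsilon^{-1}\log n+M_z(n,\varepsilon)\big).$$

*Proof.* Lemma 4.1 gives the first term, which dominates when $d=2$. So let $d=D\ge3$. Put $L=1$ if $z=1$, and $L=\lceil\frac16\log_2n\rceil$ if $z=2$. For a small constant $c>0$, set

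$$A=A_0\sqrt L,\qquad m=\big\lfloor c\,(\varepsilon A)^{-2/(d+3)}\big\rfloor .$$

If $m=0$ then $M_z=O(L)$, and Lemma 4.1 suffices. Otherwise $Lm^d=\Theta(M_z)$.

For $l=1,\dots,L$, take a copy of the grid $G$ at the locations

$$(t,x)=\big(16^l(A+y_1),\ 2^ly'\big),$$

with $4^{L-l}$ points at each location. For small $c$ this makes at most $4^Lm^d/3\le n$ points. For each $i\le L$ and each $\theta,s$, consider the pair of lines

$$\ell_1:\ x=-8^{-i}tv,\qquad\ell_2:\ x=2^i(A+s)v .$$

We allow coincident points, and measure distances inside the hyperplanes $t=\text{const}$. This is legitimate for the following reason. Stretch the $t$-coordinate by a large factor, and then separate coincident points slightly. The Euclidean distances in the resulting instance approach the distances used here, uniformly over our compact family of queries. A coreset has total weight at most $2n$, as distant lines show. So all the costs below change by arbitrarily small amounts.

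A point of copy $l$ has distances

$$2^l\big\|y'+8^{l-i}(A+y_1)v\big\|\qquad\text{and}\qquad2^l\big\|y'-2^{i-l}(A+s)v\big\|$$

to $\ell_1$ and $\ell_2$. For large $A_0$, the copies $l<i$ are served by $\ell_1$, and the copies $l>i$ by $\ell_2$. In every case the smaller distance is $O(2^l(1+2^{-|l-i|}A))$. Since $L=1$ when $z=1$, and $L\le A^2$ when $z=2$, each query has cost $O(4^Lm^dA^z)$.

Suppose that a coreset misses at least half the locations of copy $i$. Let $\xi_y$ be the multiplicity minus the coreset weight at location $y$ of this copy. Then $\|\xi\|_2\ge4^{L-i}\sqrt{m^d/2}$. The signed error of the coreset is

$$2^{iz}\sum_y\xi_yF_{\theta,s}(y)+q_\theta(s),$$

where $q_\theta$ comes from the other copies. These exist only for $z=2$, and each is served by a single line, so $q_\theta$ is a polynomial of degree at most 2.

By Lemma 4.2, some query has error $\Omega(4^LA^{z-1}m^{(d-3)/2})$. The permitted error is $O(\varepsilon4^Lm^dA^z)$. This forces $m^{(d+3)/2}=\Omega(1/(\varepsilon A))$, which is false for small $c$. So a coreset contains at least $m^d/2$ points from each of the $L$ copies, and has size $\Omega(M_z)$. □

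Letting $d$ grow shows that the exponent 2 in Theorem 3.6 cannot be lowered.
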